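# Faster Approximation of Box-Counting Kernels for Generalized Multiple-Instance Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tao, Scott, Vinodchandran, Osugi, and Mueller compare two bags of $n$ points in $\{0,\ldots,s\}^d$ by the number $k_\wedge$ of axis-parallel boxes that meet both. They approximate this kernel within a factor $1\pm\epsilon$ in time $O(n^2d/\epsilon^2)$ by treating it as the size of a union of $n^2$ sets. For arbitrary unions of that many sets, $\Omega(n^2/\epsilon^2)$ queries are now known to be necessary. We give a fully polynomial randomized approximation scheme (FPRAS) for $k_\wedge$ that runs in time $\tilde O(n^2d+n^{3/2}d/\epsilon^2)$ for all $d$ and $s$. Under the Orthogonal Vectors Hypothesis, the exponent 2 in the first term cannot be lowered once $d=\omega(\log n)$. For $d=o(\log n)$, a second algorithm removes that term and takes time almost linear in $n$. The same bounds hold for the normalized measure $k_{\wedge/\vee}$ and for the count-based kernel $k_{\min}$, for which the earlier bound was $\tilde O(n^5d/\epsilon^2)$.

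**Index Terms**

kernels, generalized multiple-instance learning, approximate counting, branching processes, fine-grained complexity

## I. Introduction

In the multiple-instance model of Dietterich et al. [1], a learner receives labels for bags of points and not for the points themselves. Scott et al. [2] allowed the label to depend on which of several regions a bag hits or misses. Their learner uses one attribute for each axis-parallel box in $\{0,\ldots,s\}^d$, so its running time is exponential in $d$.

Tao et al. [3] avoided this cost with the kernel $k_\wedge(P,Q)$, the number of boxes that meet both of the bags $P$ and $Q$. Their main result is that evaluating this kernel, a problem they call #BOXAnd, is #P-complete but has an FPRAS with running time $O(n^2d\ln(1/\delta)/\epsilon^2)$ on bags of size $n$ [3, Theorems 3 and 7]. They also approximate a normalized measure $k_{\wedge/\vee}$ in the same time, and a richer kernel $k_{\min}$ in time $O(n^5d\ln(n/\delta)/\epsilon^2)$ [3, Theorem 12].

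Their FPRAS for $k_\wedge$ applies the algorithm of Karp et al. [4] to $n^2$ sets, one for each pair in $P\times Q$. Bringmann et al. [5] have since shown that this algorithm is optimal for general sets. A faster scheme must therefore use the structure of the problem.

We give such a scheme. For constant failure probability, each of the three measures can be approximated in time

$$\tilde O\left(n^2d+\frac{n^{3/2}d}{\epsilon^2}\right),\qquad\text{and also in time}\qquad \tilde O\left(\binom{\lceil\log_2 2n\rceil+d}{d}\frac{nd}{\epsilon^2}\right).$$

Up to logarithmic factors, the first bound improves that of [3] for $k_\wedge$ by a factor of $\min(\epsilon^{-2},\sqrt n)$, in every dimension. In particular, error $\epsilon=n^{-1/4}$ costs only $\tilde O(n^2d)$ time, and we show that time $n^{2-o(1)}$ is conditionally necessary even for $\epsilon=1/2$. The second bound is almost linear in $n$ whenever $d=o(\log n)$.

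The first algorithm generates a random box gradually, by a process that shrinks it over time. A branching version of this process samples from a union of sets without counting overlaps more than once. Pairs that lie in few boxes are handled by running the branching process on a random $n^{-1/2}$ fraction of them. Pairs that lie in many boxes are summarized in advance by $\tilde O(\sqrt n)$ samples, which then guide a process that works on the two bags and never lists the pairs.

Section II fixes notation, and Section III reviews earlier work and the ideas that we borrow. Sections IV and V develop the shrinking process and its branching version. Section VI contains the hardness result and both algorithms for #BOXAnd. Section VII treats $k_{\wedge/\vee}$ and $k_{\min}$, and Section VIII concludes.

## II. Notation and Definitions

Let $P$ and $Q$ be nonempty bags of at most $n$ points from $\{0,\ldots,s\}^d$, where $n\ge2$ and $s\ge1$. We regard them as separate ordered lists, so repeated points are distinct members. A box is a pair of grid points $\ell\le u$, and it contains $p$ if $\ell\le p\le u$. Inequalities between vectors are coordinatewise. Write $P_b$ for the members of $P$ in box $b$, and $\mathbf 1[\cdot]$ for an indicator. Then

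$$k_\wedge(P,Q)=\sum_b\mathbf 1[P_b\ne\emptyset\text{ and }Q_b\ne\emptyset],\qquad k_{\min}(P,Q)=\sum_b\min(|P_b|,|Q_b|).$$

The number of boxes that meet $P\cup Q$ is $k_\vee(P,Q)$, and $k_{\wedge/\vee}=k_\wedge/k_\vee$.

*Definition 1:* For $0<\epsilon,\delta\le1/2$, an *$(\epsilon,\delta)$-approximation* of $K$ is a random number that lies within $\epsilon K$ of $K$ with probability at least $1-\delta$.

*Definition 2:* In the *Orthogonal Vectors* problem, we are given two sets of $n$ vectors in $\{0,1\}^m$ and must decide whether some vector of the first is orthogonal to some vector of the second. The *Orthogonal Vectors Hypothesis* (OVH) states that for every $\gamma>0$ there is a $C$ such that no bounded-error algorithm solves this problem with $m=\lceil C\log n\rceil$ in time $O(n^{2-\gamma})$.

OVH follows from the randomized Strong Exponential Time Hypothesis [6].

As in [3], arithmetic has unit cost. We also charge unit cost for $\exp$, $\ln$, and drawing a uniform real number. The notation $\tilde O$ hides a fixed polynomial in $\log n$, $\log(2d)$, $\log(1/\epsilon)$, and $\log\log(s+3)$. Throughout, $H=1+2\ln n$, which bounds the harmonic sum $\sum_{r\le n^2}1/r$.

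## III. Estimating the Size of a Union

Suppose that for each of $m$ finite sets we can compute its size, sample from it uniformly, and test membership in it. Karp et al. [4] obtain an $(\epsilon,\delta)$-approximation of the size of the union with $O(m\ln(1/\delta)/\epsilon^2)$ such operations. Bringmann and Friedrich [7] extended this to geometric bodies. The streaming algorithm of Meel et al. [8] and the recent DNF counter of Burkhardt et al. [9] retain the product $m/\epsilon^2$.

Bringmann et al. [5] proved that $\Omega(m/\epsilon^2)$ operations are needed for general sets. For boxes in a fixed dimension $D$, they achieved time $O((m+\epsilon^{-2})\log^{2D+1}m)$. For #BOXAnd we have $m=n^2$ and $D=2d$, so this is quadratic in $n$ and exponential in $d$. For fixed $d\ge2$, one can also compute $k_\wedge$ exactly from three unions of orthants, in time $n^{2d/3}\,\mathrm{polylog}\,n$ [10]. That bound is no longer subquadratic when $d\ge3$.

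Several of our tools come from elsewhere. Introducing an artificial time into a static reliability problem goes back to Elperin et al. [11], and Botev et al. [12] combine it with Poisson shocks and splitting. Karger [13] and Cen et al. [14] use branching to estimate network unreliability, with analyses that depend on the structure of graph cuts. Replicating promising particles is the "go with the winners" method [15]. Judging their promise by a second population of particles resembles two-filter smoothing [16]. Our moment computations are instances of the many-to-one and many-to-two method [17], and we derive the formulas that we need.

## IV. Shock-Based Reformulation of $k_\wedge$

Let $D=2d$ and $\Lambda=\ln(s+1)$. A *state* is a vector in $\Omega=[0,\Lambda]^D$. Write $\top=(\Lambda,\ldots,\Lambda)$, and let $x\sqcap y$ be the coordinatewise minimum. Associate with each grid point $p$ the state $a(p)$ given by

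$$a_j(p)=\ln\frac{s+1}{p_j+1},\qquad a_{d+j}(p)=\ln\frac{s+1}{s+1-p_j}\qquad(1\le j\le d).$$

Put $P_x=\{p\in P: a(p)\le x\}$, and define $Q_x$ likewise.

For a pair $i=(p,q)\in P\times Q$, let $a(i)$ be the coordinatewise maximum of $a(p)$ and $a(q)$. Put $c_i=\sum_j a_j(i)$ and $U_i=\{x:x\ge a(i)\}$. For $S\subseteq P\times Q$, put
$$U(S)=\bigcup_{i\in S}U_i,\qquad S_x=\{i\in S:x\in U_i\}.$$
Let $F=U(P\times Q)$. For $x\in F$, let $\mathrm{first}(x)$ be the pair formed by the first members of $P_x$ and $Q_x$. We can test whether $x\in F$, and find $\mathrm{first}(x)$, in time $O(nd)$.

A *shock* $(j,z)\in\{1,\ldots,D\}\times[0,\Lambda]$ acts on a state by replacing $x_j$ with $\min(x_j,z)$. Let shocks arrive as a Poisson process of unit intensity in time and in $z$, independently for each $j$. Let $\xi_t$ be the state reached from $\top$ at time $t$, and let $\mu_t$ be its law. The coordinates of $\xi_t$ are independent exponential variables of rate $t$, capped at $\Lambda$. If $\xi'$ is an independent copy of the process, then $\xi_t\sqcap\xi'_{t'}$ has law $\mu_{t+t'}$.

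A shock $(j,z)$ is *fatal* to pair $i$ if $z<a_j(i)$. Such shocks arrive at rate $c_i$, so
$$\mu_t(U_i)=e^{-c_it}.\tag{1}$$
Finally, put $W=\mu_1(F)$ and $\kappa(x)=\min(|P_x|,|Q_x|)$.

*Observation 1:* $k_\wedge(P,Q)=(s+1)^DW$ and $k_{\min}(P,Q)=(s+1)^D\int\kappa\,\mathrm d\mu_1$.

*Proof:* For $x=\xi_1$, the integers $r_j=\lceil(s+1)e^{-x_j}\rceil$ are independent and uniform on $\{1,\ldots,s+1\}$. So $\ell_j=r_j-1$ and $u_j=s+1-r_{d+j}$ define a uniformly random pair of grid points. We have $\ell\le p\le u$ exactly when $x\ge a(p)$. Pairs $(\ell,u)$ that are not boxes contain no point and contribute nothing. ■

We also need the continuous form of a standard inequality for increasing events [18, Section 2.5].

*Lemma 2:* For $T\ge1$, $\mu_T(F)\le W^T$.

*Proof:* Removing the cap $\Lambda$ changes neither side. We show $\mu_T(U)\le\mu_1(U)^T$ for upward closed sets $U$ by induction on the number of coordinates, the case of no coordinates being trivial.

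Let $g(z)$ be the $\mu_1$-measure of the section of $U$ whose last coordinate is $z$. Since $g$ is nondecreasing, $\Gamma(z)=\int_z^\infty g(v)e^{-v}\,\mathrm dv$ is at least $g(z)e^{-z}$. By the induction hypothesis,
$$\mu_T(U)\le\int_0^\infty T\big(g(z)e^{-z}\big)^T\mathrm dz\le\int_0^\infty T\,\Gamma(z)^{T-1}g(z)e^{-z}\,\mathrm dz=\Gamma(0)^T=\mu_1(U)^T.\qquad■$$

## V. A Branching Sampler

The event $\xi_\tau\in U(S)$ can be exponentially unlikely. The procedure in Table I samples from it by protecting one pair in each particle. A shock that would destroy the protected pair is passed to a child. The child no longer retains that pair, so there are at most $|S|$ generations.

**TABLE I.** The procedure $\mathrm{Branch}(S,c,\tau)$, for $\emptyset\ne S\subseteq P\times Q$, $0\le c\le\min_{i\in S}c_i$, and $0\le\tau\le1$.

1. Create one particle in state $\top$ at time 0.
2. A particle born in state $x$ chooses its *owner* $o$ uniformly from $S_x$. It dies at rate $c_o-c$. While alive, it receives its own independent stream of shocks.
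3. A shock that is not fatal to $o$ is applied to the particle's state.
4. A shock that is fatal to $o$ leaves the particle unchanged. Let $x'$ be the state that the shock would have produced. If $S_{x'}\neq\emptyset$, a child is born in state $x'$.
5. Output the states of all particles alive at time $\tau$.

Let $f\ge0$ be a bounded function that vanishes outside $U(S)$. Its *value function* is
$$V(t,x)=e^{c(\tau-t)}\,\mathrm E f(x\sqcap\xi_{\tau-t})\qquad(0\le t\le\tau).$$
Along a path of $\xi$, there are at most $2n$ times $t\le\tau$ at which $P_{\xi_t}$ or $Q_{\xi_t}$ loses a member. Let $V^*$ be the maximum of $V(t,\xi_{t-})$ over these times, or 0 if there are none. Here $\xi_{t-}$ is the state just before time $t$.

*Lemma 3:* Let $Z$ be the sum of $f$ over the outputs of $\mathrm{Branch}(S,c,\tau)$. Then
$$\mathrm EZ=e^{c\tau}\mathrm Ef(\xi_\tau),\qquad \mathrm EZ^2\le e^{c\tau}\,\mathrm E\big[f(\xi_\tau)\,(f(\xi_\tau)+2HV^*)\big].$$
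In particular, if $V\le v$ everywhere, then $\mathrm EZ^2\le3Hv\,\mathrm EZ$.

*Proof:* Define a *reference process* by giving $\xi$ an owner. The owner is chosen uniformly from $S$ at time 0. Whenever a shock is fatal to it, it is chosen afresh from $S_{\xi_t}$, provided that this set is nonempty. Let $\mathcal T\subseteq[0,\tau]$ be the set of times at which an owner is chosen.

Condition on all the shocks. By induction over the shocks, the owner at time $t$ is uniform on $S_{\xi_t}$. When this set shrinks from size $r$ to size $r'\ge1$, a new owner is chosen with probability $(r-r')/r\le\sum_{r'<k\le r}1/k$. Including the initial choice, we obtain
$$\mathrm E\big[\,|\mathcal T|\ \big|\ \text{shocks}\,\big]\le H.\tag{2}$$

The *history* of a particle records the states and owners along its line of descent, following each ancestor until the birth of the next. Let $\omega_t$ be the history of the reference process up to time $t$. For every function $\Phi\ge0$ of histories,
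$$\mathrm E\sum_{\text{alive at }t}\Phi(\text{history up to }t)=e^{ct}\,\mathrm E\big[\Phi(\omega_t)\mathbf 1[\xi_t\in U(S)]\big],\tag{3}$$
$$\mathrm E\sum_{\text{all particles}}\Phi(\text{history up to birth})=\mathrm E\sum_{t\in\mathcal T}e^{ct}\Phi(\omega_t).\tag{4}$$
To see this, compare the densities that the two sides assign to a history. For a given owner, the fatal and nonfatal shocks form independent Poisson processes. The choices of owners, the nonfatal shocks, and the shocks that change the owner contribute the same factors on both sides. During an interval of length $\Delta$ with owner $o$, the reference process must also avoid all fatal shocks, which has probability $e^{-c_o\Delta}$. The particle need only stay alive, which has probability $e^{-(c_o-c)\Delta}$. The ratios multiply to $e^{ct}$.

Equation (3) gives the formula for $\mathrm EZ$. The same comparison applies from any initial state and owner. Hence a particle in state $x$ at time $t$, together with the families of the children it has after $t$, contributes $V(t,x)$ to $Z$ in expectation, whatever its owner is.

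The lines of descent of two distinct outputs separate at a unique birth. One continues through the child and the other through the parent. Given the birth, these two futures are independent. So (3) and (4) give
$$\mathrm EZ^2=e^{c\tau}\mathrm Ef(\xi_\tau)^2+2\,\mathrm E\sum_{t\in\mathcal T\setminus\{0\}}e^{ct}\,V(t,\xi_t)\,V(t,\xi_{t-}).$$
By the strong Markov property, we may replace $e^{ct}V(t,\xi_t)$ with $e^{c\tau}f(\xi_\tau)$ in this sum. At each $t\in\mathcal T\setminus\{0\}$ a point of the previous owner is lost, so $V(t,\xi_{t-})\le V^*$. Since $V^*$ and $\xi_\tau$ depend only on the shocks, (2) gives the second moment bound. The last claim follows because $f=V(\tau,\cdot)\le v$. ■

To state the running time, let $\nu_\tau$ be the measure on $[0,\tau]$ that consists of unit atoms at $0$ and $\tau$ and the density $\min(D\Lambda,H/t)$. Its total mass is $\tilde O(1)$.

*Lemma 4:* (a) If $S$ is given as a list, $\mathrm{Branch}(S,c,\tau)$ takes expected time $\tilde O(|S|d)$.

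(b) If $S=P'\times Q'$ is given by its two factors, it takes expected time
$$\tilde O(nd)\int e^{ct}\mu_t(U(S))\,\mathrm d\nu_\tau(t).$$

*Proof:* A particle in state $x$ stores *items*. These are the pairs of $S_x$ in case (a), and the points of $P'_x$ and $Q'_x$, kept separately, in case (b). For each coordinate $j$, it keeps the items in a doubly linked list sorted by $a_j$. The heads of these lists determine $b_j=\min_{i\in S_x}a_j(i)$. In case (b), $b_j$ is the larger of the minima over $P'_x$ and $Q'_x$.

Only two kinds of shock $(j,z)$ have any effect. Those with $a_j(o)\le z<x_j$ move the particle, and those with $b_j\le z<a_j(o)$ create a child. We simulate them with $2D$ exponential clocks in a priority queue. A move deletes a suffix of list $j$. Removing one item from all lists and resetting the clocks costs $\tilde O(d)$. The items of a child form a prefix of list $j$, and we charge copying and sorting them to the child.

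A shock at level $a_j(o)+z$ moves a particle of age $t$ only if there was no earlier shock at a level between $a_j(o)$ and $a_j(o)+z$. So the expected number of moves per coordinate is at most $\int_0^1\int_0^\Lambda e^{-tz}\,\mathrm dz\,\mathrm dt=\tilde O(1)$. Thus a particle costs expected time $\tilde O(d)$ for each item that it has at birth.

For (a), fix $i\in S$ and let $\mathcal T$ be as in Lemma 3. Since $c\le c_i$, equation (1) gives
$$e^{ct}\mathbf 1[\xi_t\in U_i]\le e^{c_i\tau}\Pr[\xi_\tau\in U_i\mid\omega_t].$$
By (4), the strong Markov property, and (2), the expected number of particles born with item $i$ is at most $e^{c_i\tau}\mathrm E\big[|\mathcal T|\,\mathbf 1[\xi_\tau\in U_i]\big]\le H$. Summing over $i$ proves (a).

For (b), each particle has at most $2n$ items, so it suffices to count particles. Put $\gamma_i=c_i-c\le D\Lambda$. By (3), the expected number alive at time $t$ is $N(t)=e^{ct}\mu_t(U(S))$. The expected number of these with owner $i$ is some $N_i(t)\le e^{-\gamma_it}$. Every particle is output or dies, so the expected total is
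$$N(\tau)+\int_0^\tau\sum_{i\in S}\gamma_iN_i(t)\,\mathrm dt.$$
The terms with $\gamma_it\le H$ sum to at most $\min(D\Lambda,H/t)N(t)$. The other terms have total integral at most $n^2e^{-H}\le1=N(0)$. ■

## VI. The Box Counting Problem #BOXAnd

### A. Hardness of Approximating #BOXAnd

We first show that a quadratic term is to be expected. The proof adapts the known reduction from Orthogonal Vectors to the Hamming closest pair problem [19].

*Theorem 5:* Assume OVH. For every $\gamma>0$ there is a $C$ such that no algorithm computes a $(1/2,1/3)$-approximation of $k_\wedge$, or of $k_{\min}$, in time $O(n^{2-\gamma})$ on all instances with $d\le C\log n$ and $s=2n$.

*Proof:* Take an Orthogonal Vectors instance of dimension $m$. Form $P$ from the first set by the substitutions $0\mapsto(0,s,s)$ and $1\mapsto(0,0,0)$. Form $Q$ from the second by $0\mapsto(0,0,s)$ and $1\mapsto(s,s,s)$. The images of vectors $v$ and $v'$ agree in exactly $2m-2\langle v,v'\rangle$ of their $3m$ coordinates.

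Where two images agree, $s+1$ intervals contain both values. Where they differ, one interval does. So exactly $(s+1)^{2m-2\langle v,v'\rangle}$ boxes contain both images.

If there is an orthogonal pair, then $k_{\min}\ge k_\wedge\ge(s+1)^{2m}$. Otherwise
$$k_\wedge\le k_{\min}\le\sum_b|P_b||Q_b|\le n^2(s+1)^{2m-2}<(s+1)^{2m}/4.$$
An estimate with relative error $1/2$ distinguishes these cases. ■

### B. A Faster FPRAS for #BOXAnd

We solve a weighted problem, which will also yield $k_{\min}$. Let $\phi:\Omega\to[0,1]$ be computable in time $\tilde O(nd)$. Our goal is to estimate
$$I=\int_F\phi\,\mathrm d\mu_1$$
with additive error at most $\epsilon W$. By Observation 1, the case $\phi=1$ is #BOXAnd.

We begin by running the FPRAS of [3] with error $1/3$ and multiplying its estimate of $W$ by $3/2$. In time $O(n^2d)$ this gives a number $w$ such that $W\le w\le2W$ with probability at least $0.99$. Assume from now on that this holds.

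Next we compute every $c_i$ and divide the pairs into the nonempty *classes* $G=\{i:c\le c_i<c+1\}$, for integers $c\ge0$. The *scale* of a class is $M=e^cw$. Since $w\ge e^{-c_i}$, we have $M>1/e$. A class is *light* if $M\ge\sqrt n$ and *heavy* otherwise.

Fix a class $G$, and define
$$f(x)=\phi(x)\,\mathbf 1[x\in F,\ \mathrm{first}(x)\in G],\qquad I_G=\mathrm Ef(\xi_1),$$
$$V(t,x)=e^{c(1-t)}\,\mathrm Ef(x\sqcap\xi_{1-t}),\qquad \psi(t,x)=e^{c(1-t)}\Pr[x\sqcap\xi_{1-t}\in U(G)].$$
The numbers $I_G$ sum to $I$. The function $f$ vanishes outside $U(G)$, so $V\le\psi$.

A state in $U(G)$ remains in $U(G)$ for a further time $\Delta\le1$ with probability at least $e^{-(c+1)\Delta}\ge e^{-c\Delta}/3$. Also, $\psi$ is nondecreasing in $x$, and $\psi(0,\top)\le e^cW\le M$. Hence
$$\psi(t',x')\le3\psi(t,x)\quad\text{for }t'\ge t,\ x'\le x,\qquad\text{and}\qquad V\le\psi\le3M.\tag{5}$$

For each class we construct an unbiased estimator of $I_G$ with variance $\tilde O(w^2)$ and expected cost $\tilde O(n^{3/2}d)$.

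*1) Light classes:* Put $\pi=n^{-1/2}$ and $\theta=1/(\pi M)\le1$. Form $S$ by including each pair of $G$ independently with probability $\pi$, and let $f_S(x)=f(x)\mathbf 1[\mathrm{first}(x)\in S]$. Run $\mathrm{Branch}(S,c,1)$ and keep each output independently with probability $\theta$. The estimate $X$ is $w$ times the sum of $f_S$ over the kept outputs. If $S$ is empty, $X=0$.

*Lemma 6:* For a light class, $\mathrm EX=I_G$ and $\mathrm EX^2=O(H^2w^2)$. Computing $X$ takes expected time $\tilde O(n^{3/2}d)$.

*Proof:* We generate $S$ by skipping geometrically distributed numbers of pairs. Since $\mathrm E|S|\le n^{3/2}$, Lemma 4(a) bounds the cost of Branch. By Lemma 3, the expected number of kept outputs is at most $\theta e^cW\le\sqrt n$. Evaluating $f_S$ on each costs $\tilde O(nd)$. This proves the time bound.

Let $Z$ be the sum of $f_S$ over all outputs. Lemma 3 gives $\mathrm EZ=\pi e^cI_G\le1/\theta$, so $\mathrm EX=w\theta\pi e^cI_G=I_G$.

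The value function of $f_S$ is $V_S=\sum_{i\in S}V^{(i)}$, where $V^{(i)}$ is the value function of $f\cdot\mathbf 1[\mathrm{first}=i]$. By (1), $V^{(i)}\le1$. By (5), $\sum_{i\in G}V^{(i)}\le3M$.

Fix a path of $\xi$ with $f(\xi_1)>0$, and condition on $\mathrm{first}(\xi_1)\in S$, an event of probability $\pi$. For any fixed $(t,x)$, the conditional expectation over $S$ satisfies
$$\mathrm E\,e^{V_S(t,x)}\le e\prod_{i\in G}\big(1+2\pi V^{(i)}(t,x)\big)\le e^{1+6/\theta}.$$
The quantity $V_S^*$ is a maximum of at most $2n$ such values, at arguments determined by the path. By Jensen's inequality, its conditional expectation is at most $\ln(2n)+1+6/\theta$. Lemma 3 now gives
$$\mathrm EZ^2\le\pi e^cI_G\big(1+2H(\ln(2n)+1+6/\theta)\big)=O(H^2/\theta^2).$$
Finally, $f_S\le1$ implies $\mathrm EX^2\le w^2(\theta\,\mathrm EZ+\theta^2\,\mathrm EZ^2)=O(H^2w^2)$. ■

*2) Heavy classes:* Here we run Branch on product sets. These also contain pairs outside $G$, which could create too many particles. We therefore run it only for short periods. Between periods we thin the particles according to an estimate of $\psi$.

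Put $L=\lceil H\rceil$, $\eta=1/L$, and $t_k=k\eta$ for $0\le k\le L$. Let $c_0$ be the minimum of $c_i$ over all of $P\times Q$, and put $\rho=e^{(c-c_0)\eta}$. We have $e^{-c_0}\le W\le n^2e^{-c_0}$, and hence $e^{c-c_0}\le M<\sqrt n$. It follows that
$$(e^{c_0}W)^t\le3\quad\text{and}\quad e^{(c-c_0)t}\le3\qquad(0\le t\le\eta).\tag{6}$$

Write $V_k=V(t_k,\cdot)$ and $\psi_k=\psi(t_k,\cdot)$, and define the measures $m_k=M^{-1}e^{ct_k}\mu_{t_k}$. Independence of shocks in disjoint time intervals gives, for every $g\ge0$,
$$e^{c\eta}\int\mathrm Eg(x\sqcap\xi_\eta)\,\mathrm dm_k(x)=\int g\,\mathrm dm_{k+1},\qquad e^{c\eta}\,\mathrm EV_{k+1}(x\sqcap\xi_\eta)=V_k(x).\tag{7}$$
In particular, $\int V_k\,\mathrm dm_k=I_G/w\le1$ for every $k$.

For each $k$, run $\mathrm{Branch}(G,c,1-t_k)$ independently $R=\lceil720H^2\rceil$ times, and collect all outputs in a list $Y_k$ of *seeds*. This is done only once, and by Lemma 4(a) it takes expected time $\tilde O(n^2d)$.

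A seed $y$ is *compatible* with $x$ if $x\sqcap y\in F$. This can be tested in time $O(nd)$. Let $h_k(x)$ be the number of seeds in $Y_k$ that are compatible with $x$, and put $h_k^+=\max(1,h_k)$. The following quantities depend only on the seeds. They will control the running time and the variance, respectively:
$$A_k(t)=e^{c_0t}\int\mathrm E_\xi\,h_k(x\sqcap\xi_t)\,\mathrm dm_k(x),\qquad C_k=\int\frac{V_k\psi_k}{h_k^+}\,\mathrm dm_k.$$

*Lemma 7:* With probability at least $1-1/(100L)$, the following hold for all $0\le k\le L$:
$$h_k\ge1\text{ on }U(G),\qquad|Y_k|=\tilde O(M),\qquad\int A_k\,\mathrm d\nu_\eta=\tilde O(1),\qquad C_k=\tilde O(1).$$

*Proof:* Fix $k$ and $x\in U(G)$, so that $\psi_k(x)>0$. Let $Z$ count the outputs $y$ of one run that satisfy $x\sqcap y\in U(G)$. The value function for this count is $(t,y)\mapsto\psi(t_k+t,x\sqcap y)$, which is at most $3\psi_k(x)$ by (5). By Lemma 3,
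$$\mathrm EZ=\psi_k(x),\qquad \mathrm EZ^2\le9H\psi_k(x)^2.$$

Now $h_k(x)$ is at least the sum of $R$ independent copies of $Z$. For $\lambda>0$ we have $\mathrm Ee^{-\lambda Z}\le\exp(-\lambda\mathrm EZ+\lambda^2\mathrm EZ^2/2)$. Taking $\lambda=\mathrm EZ/(2\mathrm EZ^2)$ and applying Markov's inequality gives
$$\Pr[h_k(x)\le R\psi_k(x)/2]\le e^{-R/(72H)}\le e^{-10H}.\tag{8}$$
Apply this with $x=a(i)$ for each $i\in G$. Since $h_k$ is nondecreasing, the first property fails with probability at most $n^2(L+1)e^{-10H}\le1/(200L)$.

By (5) and (8), $\mathrm E[\psi_k(x)/h_k^+(x)]\le2/R+3Me^{-10H}\le1$ for $x\in U(G)$. Outside $U(G)$, $\psi_k$ vanishes. Hence $\mathrm EC_k\le\int V_k\,\mathrm dm_k\le1$. Lemma 3 and (5) give $\mathrm E|Y_k|=R\psi_k(\top)\le3RM$. Finally, Lemmas 2 and 3 and (6) give, for $t\le\eta$,
$$\mathrm EA_k(t)\le\frac RM\,e^{c+c_0t}\mu_{1+t}(F)\le R\,\frac{e^cW}{M}\,(e^{c_0}W)^t\le3R.$$
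Apply Markov's inequality to each of the $3(L+1)$ quantities $|Y_k|$, $\int A_k\,\mathrm d\nu_\eta$, and $C_k$, at $600L(L+1)$ times the bound on its mean. ■

Table II gives the estimator for a heavy class. Evaluating $h_{k+1}$ exactly for every output of Branch would be too slow, so Line 6 tests only a random selection of seeds.

**TABLE II.** One estimate for a heavy class, given the seeds.

1. Let $\mathcal N_0$ consist of a Poisson number of copies of $\top$, with mean $|Y_0|/M$.
2. For $k=0,\ldots,L-1$, start with $\mathcal N_{k+1}$ empty and do Lines 3–4 for each $x\in\mathcal N_k$.
3. Find the $h_k(x)$ seeds of $Y_k$ that are compatible with $x$.
4. For each such seed $y$, run $\mathrm{Branch}(P_{x\sqcap y}\times Q_{x\sqcap y},\,c_0,\,\eta)$ and do Lines 5–7 for each output $z$.
5. Set $x'=x\sqcap z$.
6. Draw a Poisson number of independent uniform members of $Y_{k+1}$, with mean $\rho|Y_{k+1}|/h_k(x)$. Let $J$ be the number of them that are compatible with $x'$.
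7. If $J>0$, scan backward through the seeds preceding $y$ in $Y_k$, stopping at the first one compatible with $x'$. If there is none, add $J$ copies of $x'$ to $\mathcal N_{k+1}$.
8. Return $X=w\sum_{x\in\mathcal N_L}f(x)/h_L(x)$.

*Lemma 8:* Fix seeds with the properties in Lemma 7. Then $\mathrm EX=I_G$ and $\mathrm{Var}\,X=\tilde O(w^2)$. Computing $X$ takes expected time $\tilde O(Mnd)$, which is $\tilde O(n^{3/2}d)$.

*Proof:* By construction, every $x\in\mathcal N_k$ has $h_k(x)\ge1$. Fix such an $x$. By Lemma 3, the outputs of the run for $y$ have mean measure $e^{c_0\eta}\mu_\eta$, restricted to those $z$ for which $y$ is compatible with $x\sqcap z$. The variable $J$ is Poisson with mean $\rho h_{k+1}(x')/h_k(x)$.

Every seed compatible with $x'$ is also compatible with $x$, and only the earliest of them passes Line 7. So for any $g\ge0$, the expected sum of $g$ over the offspring of $x$ in $\mathcal N_{k+1}$ is
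$$\frac{e^{c\eta}}{h_k(x)}\,\mathrm E\big[g(x')\,h_{k+1}(x')\,\mathbf 1[h_k(x')\ge1]\big],\qquad x'=x\sqcap\xi_\eta.\tag{9}$$
Since $h_0(\top)=|Y_0|$, induction using (7) and (9) gives
$$\mathrm E\sum_{x\in\mathcal N_k}g(x)\le\int g\,h_k\,\mathrm dm_k.\tag{10}$$

*Mean.* Put $u_k=V_k/h_k^+$ and $Z_k=\sum_{x\in\mathcal N_k}u_k(x)$, so that $X=wZ_L$. The function $V_{k+1}$ vanishes outside $U(G)$, while $h_k$ and $h_{k+1}$ are positive on $U(G)$. Therefore (9) with $g=u_{k+1}$ equals $u_k(x)$, by (7). So $(Z_k)$ is a martingale, and its mean is $\mathrm EZ_0=V_0(\top)/M=I_G/w$.

*Variance.* We have $\mathrm{Var}\,Z_0=|Y_0|u_0(\top)^2/M\le C_0$. In passing from $Z_k$ to $Z_{k+1}$, reveal the runs of Branch first and the variables $J$ afterward. Given the runs, these variables are independent and Poisson. By (10), their expected contribution to the variance is
$$\mathrm E\sum_{x'\in\mathcal N_{k+1}}u_{k+1}(x')^2\le C_{k+1}.$$

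Before the variables $J$ are revealed, the conditional mean of the contribution of the run for $(x,y)$ is the sum over its outputs of
$$g_{x,y}(z)=\frac{\rho\,V_{k+1}(x\sqcap z)}{h_k(x)}\,\mathbf 1[y\text{ is the earliest seed of }Y_k\text{ compatible with }x\sqcap z].$$
Dropping the indicator and using (5) and (6), we bound the value function of $g_{x,y}$ in this run, at $(t,z)$, by
$$\frac{e^{(c-c_0)t}\,V(t_k+t,x\sqcap z)}{h_k(x)}\le\frac{9\psi_k(x)}{h_k(x)}.$$
By Lemma 3, the variance of that sum is at most $27H\psi_k(x)/h_k(x)$ times its mean. The runs are independent, and for each $x$ their means add up to $u_k(x)$. By (10), their expected contribution to the variance is at most
$$27H\,\mathrm E\sum_{x\in\mathcal N_k}\frac{u_k(x)\psi_k(x)}{h_k(x)}\le27HC_k.$$
Summing over $k$ gives $\mathrm{Var}\,Z_L=\tilde O(1)$.

*Time.* We count expected work at step $k$ in units of $\tilde O(nd)$, using (10) in each case.

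- Line 3 costs at most $|Y_k|A_k(0)$.
- By Lemma 4(b), the runs for a given $x$ cost at most $\int e^{c_0t}\,\mathrm Eh_k(x\sqcap\xi_t)\,\mathrm d\nu_\eta(t)$. Since $h_k\le|Y_k|$, Line 4 costs at most $|Y_k|\int A_k\,\mathrm d\nu_\eta$ in total.
- A given $x$ has $e^{c_0\eta}\,\mathrm Eh_k(x\sqcap\xi_\eta)$ outputs on average. So the tests in Line 6 cost at most $\rho|Y_{k+1}|A_k(\eta)$ in total.
- A scan in Line 7 occurs with probability at most $\rho h_{k+1}(x')/h_k(x)$. For fixed $x'$, the scans that start from the different seeds compatible with $x'$ cover disjoint parts of $Y_k$. So a given $x$ accounts for at most $|Y_k|e^{c\eta}\,\mathrm Eh_{k+1}(x\sqcap\xi_\eta)/h_k(x)$ tests. By (7), the total is at most $|Y_k|A_{k+1}(0)$.

Line 8 costs at most $|Y_L|A_L(0)$. The measure $\nu_\eta$ has unit atoms at $0$ and $\eta$, and $\rho\le3$. So Lemma 7 bounds each of these terms by $\tilde O(M)$. ■

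Combining the two estimators gives our main result.

*Theorem 9:* For all $d$ and $s$, we can estimate $I$ within $\epsilon W$, with probability at least $1-\delta$, in time
$$\tilde O\left(\Big(n^2d+\frac{n^{3/2}d}{\epsilon^2}\Big)\ln\frac1\delta\right).$$
In particular, #BOXAnd has an FPRAS with this running time.

*Proof:* Discard the classes with $M>8n^2/\epsilon$. By (1), they contribute at most $n^2\cdot\epsilon w/(8n^2)\le\epsilon W/4$ to $I$. There remain $O(\log(n/\epsilon))$ classes, of which at most $2+\frac12\ln n\le L$ are heavy. Generate seeds for the heavy classes. With probability at least $0.99$, all of them have the properties in Lemma 7.

Condition on such seeds. By Lemmas 6 and 8, the sum of independent estimates for the remaining classes has mean within $\epsilon W/4$ of $I$. It has variance $\tilde O(W^2)$ and expected cost $\tilde O(n^{3/2}d)$. By Chebyshev's inequality, the average of $\tilde O(\epsilon^{-2})$ independent such sums is within $\epsilon W$ of $I$ with probability at least $0.99$.

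Stop the computation if it exceeds a sufficiently large constant times the bound on its expected time. Including the event that $w$ is inaccurate, the failure probability is below $1/10$. Return the median of $O(\ln(1/\delta))$ independent executions. ■

### C. An Almost Linear FPRAS in Low Dimension

Theorem 5 needs logarithmic dimension. Below that, we can avoid examining all pairs.

Call $P'\times Q'$ a *block* if, for each $j\le d$, either $p_j\le q_j$ for all its pairs or $p_j\ge q_j$ for all its pairs. For a block, there is a set $K\subseteq\{1,\ldots,D\}$ such that $a(p,q)$ always agrees with $a(p)$ on $K$ and with $a(q)$ on the complement $\bar K$. Consequently,
$$U(P'\times Q')=\Big(\bigcup_{p\in P'}\{x_K\ge a_K(p)\}\Big)\times\Big(\bigcup_{q\in Q'}\{x_{\bar K}\ge a_{\bar K}(q)\}\Big).\tag{11}$$
The two factors can be measured and sampled separately, in time nearly linear in $|P'|+|Q'|$.

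*Theorem 10:* Let $\Sigma=2n\binom{\lceil\log_22n\rceil+d}{d}$. The guarantee of Theorem 9 can also be achieved in time $\tilde O(\Sigma d\ln(1/\delta)/\epsilon^2)$. If $d=o(\log n)$, then $\Sigma=n^{1+o(1)}$.

*Proof:* We partition $P\times Q$ into blocks by multidimensional divide and conquer [20]. Consider a call on $(P',Q')$ with at most $2^r$ points in total and $k$ unresolved coordinates. If either side is empty, stop. If $k=0$, output the block. Otherwise, sort the points by coordinate $k$ and cut them into a lower and an upper half. This splits $P'$ into $P^-,P^+$ and $Q'$ into $Q^-,Q^+$. Recurse on $(P^-,Q^-)$ and $(P^+,Q^+)$ with parameters $(r-1,k)$. Recurse on $(P^-,Q^+)$ and $(P^+,Q^-)$ with parameters $(r,k-1)$.

Each point enters one call of each kind. By Pascal's identity, the calls containing it form a binary tree with at most $\binom{r+k}{k}$ leaves. So in time $\tilde O(\Sigma d)$ we obtain at most $n^2$ blocks $P_l\times Q_l$ with $\sum_l(|P_l|+|Q_l|)\le\Sigma$.

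We next use a variant of the sampling step of [4]. Let $F_1,F_2,\ldots$ be sets such that sampling from $F_l$ and testing membership in it take expected time at most $\sigma_l$. Suppose that we know numbers $w_l$ within a factor $1\pm\beta$ of their measures, where $\beta\le1/10$. A *trial* chooses $l$ with probability proportional to $w_l$ and samples $x$ from $F_l$. It then tests $F_{l-1},F_{l-2},\ldots$ until one contains $x$, and accepts if none does.

The density of accepting $x$ is within a factor $1\pm\beta$ of $1/\sum_lw_l$ everywhere on the union. For fixed $x$, the scans that start from the different sets containing $x$ are disjoint. Hence the expected cost of a trial is $\tilde O(\sum_l\sigma_l)$ times its acceptance probability. By Wald's identity, an acceptance costs expected time $\tilde O(\sum_l\sigma_l)$.

Apply this first, with $\beta=0$, to the orthants in each factor of (11). This gives exact samples from $\mu_1$ conditioned on $U(P_l\times Q_l)$, in expected time $\tilde O((|P_l|+|Q_l|)d)$. By the correspondence in Observation 1, the measure of each factor is the normalized size of a union of finite sets. So the algorithm of [4] estimates the measures of all the sets $U(P_l\times Q_l)$ within $1\pm\epsilon/10$, with probability $0.99$, in total time $\tilde O(\Sigma d/\epsilon^2)$.

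Now run trials on the sets $U(P_l\times Q_l)$, with $\beta=\epsilon/10$, until $N=O(\epsilon^{-2})$ points have been accepted. Let $\alpha$ be the acceptance probability, and let $\bar\phi$ be the mean of $\phi$ at an accepted point. Then $\alpha\sum_lw_l$ and $\alpha\bar\phi\sum_lw_l$ are within a factor $1\pm\beta$ of $W$ and $I$, respectively.

The number $N'$ of trials is a sum of $N$ geometric variables. By Chebyshev's inequality, with probability $0.99$, $N'$ is within a factor $1\pm\beta$ of $N/\alpha$ and the sample mean $\hat\phi$ is within $\beta$ of $\bar\phi$. In that case $\hat\phi\,(N/N')\sum_lw_l$ is within $4\beta W\le\epsilon W$ of $I$. Impose a time limit and take a median as in Theorem 9.

The last claim follows from $\binom{r+d}{d}\le(e(r+d)/d)^d$. ■

## VII. The Normalized and Count-Based Kernels

The normalized measure needs no new algorithm. For $k_{\min}$ we subsample the bags at geometrically decreasing rates, a device familiar from frequency moment estimation [21]. The weight $\phi$ then corrects the resulting counts.

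*Theorem 11:* Both $k_{\wedge/\vee}$ and $k_{\min}$ have $(\epsilon,\delta)$-approximations computable within the time bound of Theorem 9, and also within that of Theorem 10.

*Proof:* The number $k_\vee$ is the size of a union of at most $2n$ sets, so it can be approximated in time $\tilde O(nd\ln(1/\delta)/\epsilon^2)$ [3], [4]. Estimating $k_\wedge$ and $k_\vee$ with relative error $\epsilon/3$ gives $k_{\wedge/\vee}$.

For $k_{\min}$, we must estimate $\bar\kappa=\int\kappa\,\mathrm d\mu_1$. Choose $T=O(\log(1/\epsilon))$ with $(2/3)^T\le\epsilon/200$. For integers $0\le r\le\log_2n$ and $1\le l\le T$, form two sub-bags by keeping each member of $P$ and of $Q$ independently with probability $2^{-r}$. Let $F_{r,l}$ be the set $F$ for these sub-bags, taken to be empty if either is empty. Put
$$g(x)=\sum_{r,l}2^r\,\mathbf 1[x\in F_{r,l}].$$

For $x$ to lie in $F_{r,l}$, the smaller of $P_x$ and $Q_x$ must keep a member. This has probability at most $2^{-r}\kappa(x)$, so $\mathrm Eg(x)\le T(1+\log_2n)\kappa(x)$.

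On the other hand, if $2^r\le\kappa(x)<2^{r+1}$, then $\Pr[x\in F_{r,l}]\ge(1-1/e)^2>1/3$. Hence $\Pr[\kappa(x)>2g(x)]\le\epsilon/200$. By Markov's inequality, with probability at least $0.98$,
$$\int g\,\mathrm d\mu_1\le100T(1+\log_2n)\,\bar\kappa,\qquad(1-\epsilon/2)\bar\kappa\le\int\min(\kappa,2g)\,\mathrm d\mu_1\le\bar\kappa.$$

Let $\phi=\min(1,\kappa/(2g))$ where $g>0$, and $\phi=0$ elsewhere. This function is computable in time $\tilde O(nd)$, and
$$\int\min(\kappa,2g)\,\mathrm d\mu_1=\sum_{r,l}2^{r+1}\int_{F_{r,l}}\phi\,\mathrm d\mu_1.$$
Estimate each of these $\tilde O(1)$ integrals by Theorem 9 or Theorem 10. Use the error parameter $\epsilon'=\epsilon/(400T(1+\log_2n))$ and total failure probability $0.01$. The combined error is at most $2\epsilon'\int g\,\mathrm d\mu_1\le\epsilon\bar\kappa/2$. The median of $O(\ln(1/\delta))$ executions has the required guarantee. ■

## VIII. Conclusions

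All three similarity measures of Tao et al. can be approximated in time $\tilde O(n^2d+n^{3/2}d/\epsilon^2)$. For $k_\wedge$ and $k_{\min}$, this settles the exponent of $n$ under OVH whenever $n^{-1/4}\le\epsilon\le1/2$ and $\omega(\log n)\le d\le n^{o(1)}$. When $d=o(\log n)$, the dependence on $n$ is almost linear.

These results are asymptotic. We have not optimized the logarithmic factors or tested the algorithms on data. It remains open whether the term $n^{3/2}d/\epsilon^2$ can be reduced to $nd/\epsilon^2$ in every dimension.
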